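# Multi-step Spectral Estimation for Euclidean Distance Matrix Approximation at the Sharp Minimax Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Euclidean Distance Matrix Completion (EDMC) in the spectral norm. There are $n$ points in a ball of radius $R$, and each distance is sampled with probability $p$. The one-step estimator of Li and Sun has sampling error $\mathcal O(R^2\sqrt{n/p})$. We construct an estimator with sampling error $\mathcal O(R^2/p+R^2\sqrt{\log n/p})$, for every $p$ and in every dimension, and show that both terms are necessary when $1/n\le p\le1/2$. For $p\le 1/\log n$ and sub-Gaussian noise of level $\sigma$, its total error is $\mathcal O(R^2/p+\sigma\sqrt{n/p})$. This is minimax optimal up to a universal constant, even when each point has a bounded average number of measurements. The estimator needs neither $R$ nor $\sigma$.**

## I. Introduction

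The EDMC problem asks for the geometry of a point set when only some of its pairwise distances have been measured. It arises in sensor localization, molecular conformation and dimensionality reduction. Li and Sun [1] analyzed a simple spectral solution, One-Step Multidimensional Scaling (OS-MDS), and bounded its spectral error. This paper determines how small that error can be made.

### A. Mathematical Setup

Let $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^d$ be fixed points with $\sum_i\mathbf p_i=0$ and radius $R=\max_i\|\mathbf p_i\|$. The dimension $d$ is arbitrary. Their Gram matrix $G^\star$ and their matrix of squared distances $D^\star$ are related by

$$D^\star=g(G^\star):=\mathrm{diag}(G^\star)\mathbf 1^T+\mathbf 1\,\mathrm{diag}(G^\star)^T-2G^\star,\qquad G^\star=-\tfrac12JD^\star J,$$

where $J=I-\mathbf 1\mathbf 1^T/n$. Each unordered pair enters the sample set $\Omega$ independently with known probability $p$. On $\Omega$ we observe $\hat D=D^\star+E$. The noise $E$ is symmetric, has zero diagonal, and is independent of $\Omega$.

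*Notations:* $A_i$ is the $i$-th row of $A$, and $\|A\|_{2,\infty}=\max_i\|A_i\|$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. $\mathrm{Diag}(z)$ is the diagonal matrix formed from $z$. $\mathcal T_d$ is the rank-$d$ truncated SVD, and $\mathcal P_\Omega$ zeroes the unobserved entries. The constants $C,c$, and those hidden in $\lesssim,\gtrsim,\asymp$, are universal.

*Organization:* The results are stated in Section I-B and compared with earlier work in Section I-C. Section II specifies the estimator, Section III contains the proofs, and Section IV concludes.

### B. Main Result

**Definition I.1 (Coherence).** *If $G^\star$ has rank $d$ and thin eigendecomposition $U^\star\Sigma^\star U^{\star T}$, let $\mu^2=\frac nd\|U^\star\|_{2,\infty}^2$. Then $R^2\le\mu^2d\,\|G^\star\|/n$.*

Suppose the noise entries above the diagonal are independent, centered, and have sub-Gaussian norm at most $\sigma$. Theorem I.1 of [1] states that, for $0<\epsilon\le1$, OS-MDS satisfies

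$$\|\hat G-G^\star\|\lesssim\epsilon\|G^\star\|+\sigma\sqrt{n/p}\tag{1}$$

when $np\gtrsim\max\{\log^2n,(\mu^2d/\epsilon)^2\}$. The underlying estimate is $(R^2+\sigma)\sqrt{n/p}$.

Our estimator applies the one-step idea to successive residuals. It returns a distance matrix $\bar D$, and we set $\hat G=\mathcal T_d[-\frac12J\bar DJ]$. Define

$$\psi=\frac1p+\sqrt{\frac{\log n}{p}} .$$

**Theorem I.1 (Main).** *For every $p\in(0,1]$, every centered configuration and every fixed noise matrix $E$, with probability at least $1-n^{-9}$,*

$$\|\hat G-G^\star\|\le\|\bar D-D^\star\|\lesssim\psi R^2+\sqrt\psi\,\|E\|.\tag{2}$$

*The matrix $\bar D$ is computed from $p$, the observed entries and internal randomness.*

Sub-Gaussian noise has $\|E\|\lesssim\sigma\sqrt n$ with probability at least $1-4e^{-n}$ [2, Sec. 4.4]. Also, $\psi\le2/p$ when $p\le1/\log n$. This gives the following.

**Corollary I.1.** *Under the noise model of [1], let $p\le1/\log n$. With probability at least $1-n^{-9}-4e^{-n}$,*

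$$\|\hat G-G^\star\|\lesssim R^2/p+\sigma\sqrt{n/p}.$$

*In particular, (1) holds as soon as $np\ge\mu^2d/\epsilon$.*

Thus the sampling requirement $(\mu^2d/\epsilon)^2$ is replaced by its square root, and the logarithmic requirement disappears.

**Theorem I.2 (Lower bound).** *Let $n$ exceed a universal constant, let $1/n\le p\le1/2$, and let the noise entries be independent $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. For every $d\ge1$ and every estimator, some centered configuration in $\mathbb R^d$ of radius at most $R$ has*

$$\mathbb E\|\hat G-G^\star\|\gtrsim\min\{nR^2,\;R^2/p+\sigma\sqrt{n/p}\}.$$

*If $d\ge\sqrt n$, the term $R^2/p$ can be replaced by $\psi R^2$.*

The zero matrix attains error $nR^2$. The two theorems therefore determine the minimax rate up to a constant in two regimes:

- for $1/n\le p\le1/\log n$, in every dimension and at every noise level;
- for all $1/n\le p\le1/2$, without noise and with unrestricted dimension.

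For $p>1/\log n$, the noise term in (2) exceeds the lower bound by a factor of order $(p\log n)^{1/4}$. We do not close this gap. Remark III.1 gives a safeguard that also retains the guarantee of [1] in that range.

### C. Related Works

SVD-MDS [3] was analyzed in [4], which pointed out a gap at low noise. A one-step initialization close to OS-MDS appears in [5, Lemma 5.6]. For general low-rank matrices with entries of size $R^2$, the spectral bounds of [6] are of order $(R^2+\sigma)\sqrt{n/p}$ up to logarithms. Trimming [7] removes logarithms, but keeps the sampling error $R^2\sqrt{n/p}$. Corollary I.1 improves this term by the factor $\sqrt{np}$. The Nyström method reaches the order $R^2/p$ up to logarithms [8], but it observes entire columns.

Exact recovery of noiseless distances under incoherence is proved in [5], [9], [10]. For general rank-$d$ matrices, the order $np\asymp\mu^2d\log n$ is now known to be necessary and sufficient [11], [12]. Where such results apply, they give zero error, which (2) does not. Noise-proportional spectral bounds [13] require $np\gtrsim(\mu^2d)^2\log^3n$, depend on the condition number, and need the smallest signal eigenvalue to dominate the noise. Theorem I.1 has none of these hypotheses, and it remains informative when the sample graph is disconnected.

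Several of our ingredients are borrowed.

- Residual corrections on fresh batches at decreasing scales come from [14], [15]. Our batch construction follows [15].
- Reweighting rows to regularize a sparse random matrix is the theme of [16].
- The entrywise stability of the log-determinant regularizer was used by Christiano [17] in online learning.
- The unit of length is selected by Lepski's method [18].
- Two of our lower-bound constructions adapt the missed-row argument of [19].

The main new step is Lemma III.6. It shows that the row weights of a log-determinant program have product-type tail bounds, although they are dependent. A theorem of Park and Pham [20] turns those tail bounds into spectral bounds with no logarithmic loss.

## II. Implementation Details

The estimator uses polylogarithmically many spectral decompositions and convex programs of polynomial size. We analyze their exact solutions. The constants are not optimized, and we report no simulations.

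### A. Scales and Batches

Fix $\Gamma=10^4$, a small universal $\delta>0$, and then a large universal $K\ge\delta^{-4}$. Put $\kappa=Kp\psi$ and $\lambda_0=16K\psi$. A *scale* is a number $\nu=2^k\lambda_0$ with $k\ge0$ an integer, and its *rate* is $q_\nu=\kappa/\nu$. Every scale satisfies

$$\kappa\ge K,\qquad\log n\le\kappa\nu/K.\tag{3}$$

If $\lambda_0\ge4n$, return $\bar D=0$. Then (2) holds because $\|D^\star\|\le4nR^2$. Otherwise $n>4K$, and we let $\nu_{\rm top}$ be the scale in $[4n,8n)$.

A *batch* of rate $q$ is an array of independent Bernoulli$(q)$ variables $\xi_{ij}$, indexed by ordered pairs. The rates used below sum to at most $\sum_{\lambda\ge2\lambda_0}8q_\lambda\le p/2$, where the sum is over scales. Under independent batches, an unordered pair is therefore requested at least once with some probability $p'\le p$.

We can simulate these batches from $\Omega$. For each pair in $\Omega$, with probability $p'/p$, draw all its indicators from their product law conditioned on not all being zero. Set the remaining off-diagonal indicators to zero. Diagonal indicators are drawn freely, since $\hat D_{ii}=0$.

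Let $\mathrm{clip}$ denote entrywise projection onto $[-1,5]$. For a unit $\omega>0$, put $M=\mathrm{clip}(\hat D/\omega)$. Given a symmetric *pilot* $B$, write $A=M-\mathrm{clip}(B)$. A fresh batch yields the observable quantities

$$U_{ij}=\mathrm{clip}(B_{ij})+\frac{\xi_{ij}}qA_{ij},\qquad m_i=\frac1q\sum_j\xi_{ij}A_{ij}^2.\tag{4}$$

### B. One Round

Let $\mathcal C=\{g(Z):Z\succeq0,\ Z\mathbf 1=0,\ Z_{ii}\le1\text{ for all }i\}$. Start from $X=0$ and perform one round for each $\lambda=\nu_{\rm top},\nu_{\rm top}/2,\dots,2\lambda_0$. At the start of a round write $X=g(Z)\in\mathcal C$. Let $P_\nu$ project onto the eigenvectors of $Z+\mathbf 1\mathbf 1^T$ with eigenvalue above $\nu$.

**Step 1 (row estimates).** A *run* starts from the pilot $B=X$. For $\nu=\nu_{\rm top},\nu_{\rm top}/2,\dots,\lambda$, it computes (4) at rate $q_\nu$. Let $\nu_i$ be the smallest scale with $\nu_i\ge\nu$ and $m_i\le\Gamma\nu_i$. The run then sets

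$$L_i=(U-X)_iP_{\nu_i},\qquad B\leftarrow X+L+L^T.$$

Perform three independent runs. For each $i$, let $\hat L_i$ be the final $L_i$ of whichever of the first two runs has the smaller final $\nu_i$, with ties going to the first. Put $\tilde X=X+\hat L+\hat L^T$.

**Step 2 (new directions).** Compute (4) at rate $q_\lambda$ with pilot $\tilde X$, and let $W=U-\tilde X$. Solve

$$\Phi(W)=\max_S\ \big\{2\langle W,Y\rangle-\delta^{-1}\|Y\|_F^2+\delta\lambda\log\det S\big\}.\tag{5}$$

Here $S$ ranges over positive definite $2n\times2n$ matrices with unit diagonal, and $Y$ is its upper right $n\times n$ block. At the unique maximizer, put

$$w_i=\delta\lambda+\langle W_i-Y_i/\delta,\,Y_i\rangle,\qquad\zeta_i=w_i+\|Y_i\|^2/(2\delta).$$

Let $\Pi$ be the coordinate projector onto $\{i:\zeta_i\le\Gamma\delta\lambda,\ m_i\le\Gamma\lambda\}$. Let $P_*$ project onto the left singular vectors of $\Pi Y/\delta$ with singular value above $\delta\lambda$.

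**Step 3 (update).** Compute (4) at rate $q_\lambda$ with the final pilot of the third run, and call the result $U'$. Replace $X$ by a point of $\mathcal C$ nearest in spectral norm to

$$X^+=\tilde X+P_*(U'-\tilde X)P_*.$$

After the last round, set $D_\omega=\omega X$.

### C. Choice of the Unit

Let $m_0$ be the largest observed absolute value. If there is no nonzero observation, set $m_0=0$ and return $\bar D=0$. Otherwise compute $D_\omega$, using the same batches, for all powers of two in $[m_0/n,2nm_0)$. At the largest grid point $\bar\omega$, redefine $D_{\bar\omega}=0$.

Let $\hat\omega$ be the smallest grid point such that $\|D_\omega-D_{2\omega}\|\le6\lambda_0\omega$ for all grid points $\omega\in[\hat\omega,\bar\omega)$. Return $\bar D=D_{\hat\omega}$.

## III. Proof

In Sections III-A to III-C, the constants do not depend on $\delta$ or $K$. "With high probability" (w.h.p.) means that we discard a further event of probability $\mathcal O(n^{-10})$.

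### A. Concentration Tools

We use three standard inequalities.

First, for independent positive semidefinite $N\times N$ matrices $X_i$ and $s>0$,

$$\mathbb E\,e^{s\|\sum_iX_i\|}\le N\exp\Big(s\Big\|\sum_i\mathbb E\big[e^{s\|X_i\|}X_i\big]\Big\|\Big).\tag{6}$$

This follows from [21, Lemma 3.4] and $\log\mathbb Ee^{sX}\preceq\mathbb E(e^{sX}-I)\preceq s\,\mathbb E[e^{s\|X\|}X]$.

Second, let $X_i$ be independent centered $n\times n$ matrices of norm at most $b$. If $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norm at most $v$, the matrix Bernstein inequality [21] gives $\|\sum X_i\|\lesssim\sqrt{v\log n}+b\log n$ w.h.p.

Third, let $y$ be a sum of independent centered vectors of norm at most $b$. Talagrand's inequality [22] gives, with probability at least $1-e^{-t}$,

$$\|y\|\lesssim\mathbb E\|y\|+\sqrt{t\,\|\mathbb Eyy^T\|}+bt.\tag{7}$$

We also need the following theorem.

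**Lemma III.1 (Park and Pham [20]).** *There is a universal $C_0$ with the following property. Let $f(T)=\sup_{u\in\mathcal U}\sum_{x\in T}u_x$, where $\mathcal U$ is a bounded family of nonnegative vectors indexed by a finite set. Let $T_\pi$ contain each index independently with probability $\pi\in(0,1)$. There is a family $\mathcal F$ with $\sum_{\mathcal I\in\mathcal F}\pi^{|\mathcal I|}\le1/2$ such that every $T$ with $f(T)>C_0\mathbb Ef(T_\pi)$ contains a member of $\mathcal F$.*

Call a bounded random vector $z\ge0$ **$(\alpha,\beta)$-light** on an event $\mathcal G$ if

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\exp\Big(\beta\sum_{i\in\mathcal I}(z_i-\alpha)\Big)\Big]\le1\quad\text{for every }\mathcal I\subseteq[n].$$

Lightness is preserved when $z$, $\beta$ or $\mathcal G$ is decreased, or $\alpha$ is increased. Below, $\mathcal G$ is always the intersection of the w.h.p. events established so far for the batches on which $z$ depends. We omit it from the notation.

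**Lemma III.2.** *Let $z$ be $(\alpha,\beta)$-light. Let $b_i\ge0$ be random integers such that $z_i\ge2^{b_i}\alpha$ whenever $b_i\ge1$. Let $N_{i,b}\succeq0$ be fixed $n\times n$ matrices with $\|N_{i,b}\|\le2^b\rho$ and $\|\sum_iN_{i,b}\|\le2^b\vartheta$. Then w.h.p.*

$$\Big\|\sum_{i:\,b_i\ge1}N_{i,b_i}\Big\|\lesssim\frac{\vartheta+\rho\log n}{\alpha\beta}.$$

*Proof:* Let $T=\{(i,b_i):b_i\ge1\}$ on $\mathcal G$, and let $T=\emptyset$ otherwise. Only finitely many levels $b$ can occur. Markov's inequality gives

$$\mathbb P(\mathcal I\subseteq T)\le\prod_{(i,b)\in\mathcal I}\pi_b,\qquad\pi_b=\exp(-\alpha\beta2^{b-1}).$$

Let $\pi=\min_b\pi_b$. Replace $(i,b)$ by $\lceil\pi_b/\pi\rceil$ clones carrying the same matrix, and let each element of $T$ choose one of its clones uniformly and independently. Next take $n^{10}$ independent copies of this construction, placing their matrices in different diagonal blocks. The union $T^*$ of the copies satisfies $\mathbb P(\mathcal I\subseteq T^*)\le\pi^{|\mathcal I|}$.

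Let $f$ be the norm of the sum of the selected matrices. It is a supremum of nonnegative linear functions. Lemma III.1 and a union bound over $\mathcal F$ show that $f(T^*)\le C_0\mathbb Ef(T_\pi)$ with probability at least $1/2$. Jensen's inequality and (6), with $s=\alpha\beta/(4\rho)$, give

$$\mathbb Ef(T_\pi)\le\frac{11\log n}s+2\vartheta\sum_{b\ge1}2^be^{-\alpha\beta2^b/4}\lesssim\frac{\vartheta+\rho\log n}{\alpha\beta}.$$

Since $f(T^*)$ is the maximum of $n^{10}$ independent copies, one copy exceeds $C_0\mathbb Ef(T_\pi)$ with probability at most $n^{-10}$. ∎

For a fixed matrix $V$, take $b_i=\lfloor\log_2(z_i/\alpha)\rfloor$ when $z_i\ge2\alpha$, and $N_{i,b}=2^{b+1}\alpha V_i^TV_i$. We obtain, w.h.p.,

$$\Big\|\sum_{i:\,z_i\ge2\alpha}\frac{z_i}\alpha V_i^TV_i\Big\|\lesssim\frac{\|V\|^2+\|V\|_{2,\infty}^2\log n}{\alpha\beta}.\tag{8}$$

Call $V$ **$\nu$-flat** if $\|V\|\le2$ and $\|V\|_{2,\infty}^2\le169/\nu$. The next lemma shows that a sampled row of bounded energy has sub-Gaussian tails after multiplication by a flat matrix.

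**Lemma III.3.** *Let $x\in[-6,6]^n$, let $V$ be $\nu$-flat, and let the $\xi_j$ be independent Bernoulli$(q)$ with $q\nu\ge1$. Put*

$$y=\sum_j(\xi_j/q-1)x_jV_j^T,\qquad\mathcal E=\Big\{\sum_j\xi_jx_j^2\le q\Gamma\nu\Big\},\qquad f=\mathbb 1_{\mathcal E}\,e^{c_1q\|y\|^2}.$$

*For a universal $c_1\in(0,1/9]$,*

$$\mathbb Ef\le C,\qquad\mathbb E[fyy^T]\preceq Cq^{-1}V^T\mathrm{Diag}(x_1^2,\dots,x_n^2)V.$$

*Proof:* Write $\gamma=\Gamma\nu$. After dividing $V$ by $1300$, we may assume $\|V\|\le1$ and $\|V_j\|^2\le1/\gamma$. We first show that, for $t\ge1$,

$$\mathbb P(\mathcal E,\ q\|y\|^2>Ct)\le e^{-t}.\tag{9}$$

The exponential Markov inequality gives $\mathbb P(\mathcal E)\le\exp(q\gamma/36-q\|x\|^2/72)$. We may therefore assume $\|x\|^2\le2\gamma+72t/q$.

Let $\mathcal J=\{j:x_j^2>q\gamma/t\}$. For $j\in\mathcal J$ we have $|x_j|\|V_j\|\le(x_j^2/\gamma)\sqrt{t/q}$. Hence, on $\mathcal E$,

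$$\Big\|\sum_{\mathcal J}\frac{\xi_j}qx_jV_j\Big\|\le\sqrt{t/q},\qquad\Big\|\sum_{\mathcal J}x_jV_j\Big\|\le\min\Big\{\|x\|,\frac{\|x\|^2}\gamma\sqrt{t/q}\Big\}\le74\sqrt{t/q}.$$

The last step uses the second entry of the minimum if $t/q\le\gamma$, and the first otherwise.

The part of $y$ indexed outside $\mathcal J$ has mean squared norm at most $\|x\|^2/(q\gamma)\le74t/q$. Its covariance has norm at most $36/q$, and its summands have norm at most $(qt)^{-1/2}$. Thus (7) proves (9), and $\mathbb Ef^2\le C$ for small $c_1$.

On $\mathcal E\cap\{\xi_j=1\}$, the $j$-th summand of $y$ has norm at most $q^{-1/2}$. Applying (9) with $x_j$ set to zero therefore also gives $\mathbb E[f^2\mid\xi_j=1]\le C$.

Now fix a vector $v$ and write $\langle y,v\rangle=\sum_j(\xi_j-q)u_j$. Put $s^2=q\sum_ju_j^2$. It remains to show that $\mathbb E[f\langle y,v\rangle^2]\lesssim s^2$.

The set $\mathcal L=\{j:|u_j|>s\}$ satisfies $q|\mathcal L|\le1$ and $q\sum_{\mathcal L}|u_j|\le s$. Let $y_0=\sum_{j\notin\mathcal L}(\xi_j-q)u_j$ and $N=\sum_{\mathcal L}\xi_j$. Then

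$$\langle y,v\rangle^2\le3y_0^2+3s^2+3N\sum_{\mathcal L}\xi_ju_j^2.$$

We have $\mathbb Ey_0^4\le4s^4$ and $\mathbb E[N^2\mid\xi_j=1]\le5$. Cauchy–Schwarz gives $\mathbb E[fy_0^2]\lesssim s^2$ and $\mathbb E[fN\xi_j]\lesssim q$, which completes the proof. ∎

### B. Analysis of Step 1

Sections III-B and III-C analyze one round, conditionally on all earlier rounds. Assume that some $D=g(G)\in\mathcal C$ satisfies

$$\|M-D\|\le\lambda_0/10,\qquad\|M-D\|_{2,\infty}^2\le\lambda_0,\tag{10}$$

and that $\|X-D\|\le\lambda$. We show that the round reduces this error to $\lambda/2$. Put

$$\Delta=M-X,\qquad F=\Delta-\Delta P_\lambda-P_\lambda\Delta.$$

These matrices are fixed during the round, and $\|\Delta\|\le2\lambda$.

**Lemma III.4.** *For every scale $\nu\ge\lambda$ and every $i$,*

$$\|P_\nu e_i\|^2\le2/\nu,\qquad\|(I-P_\nu)\Delta e_i\|^2\le100\nu.$$

*Moreover, $F/\lambda$ is $\lambda$-flat.*

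*Proof:* The first bound follows from $\nu P_\nu\preceq Z+\mathbf 1\mathbf 1^T$.

Let $Q=I-P_\nu$ and $h=\mathrm{diag}(G-Z)$, so that

$$(D-X)e_i=h_i\mathbf 1+h-2Ge_i+2Ze_i.$$

We have $|h_i|\le1$ and $\|Q\mathbf 1\|^2\le\nu$. The identity $(D-X)\mathbf 1=(nI+\mathbf 1\mathbf 1^T)h$ gives $\|h\|\le\lambda/\sqrt n\le\sqrt{8\nu}$.

Also $\|QZQ\|\le\nu$ and $\|G-Z\|\le\lambda/2$, so $\|QGQ\|\le3\nu/2$. Positive semidefiniteness yields $\|QGe_i\|^2\le\|QGQ\|G_{ii}\le3\nu/2$, and likewise $\|QZe_i\|^2\le\nu$. These terms add up to less than $9\sqrt\nu$, and (10) contributes at most $\sqrt\nu$. This proves the second bound.

For $\nu=\lambda$, we have $F=Q\Delta Q-P_\lambda\Delta P_\lambda$, so $\|F\|\le2\lambda$. Finally, $\|Fe_i\|\le\|Q\Delta e_i\|+\|\Delta P_\lambda e_i\|\le13\sqrt\lambda$. ∎

Put $\beta_\nu=c_1q_\nu/4$. Call a pilot $B$ **$\nu$-admissible** if the vector with entries $a_i=\|(M-B)_i\|^2$ is $(900\nu,\beta_\nu/2)$-light.

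Consider (4) with such a pilot and with $q=q_\nu$. Given the pilot, the entries of $H=U-M$ are independent and centered, with

$$|H_{ij}|\le6/q,\qquad\mathbb EH_{ij}^2\le A_{ij}^2/q.$$

The matrix $A$ is symmetric, and $\|A_i\|^2\le a_i$. For $0\le s\le q/36$,

$$\mathbb E[e^{sm_i}\mid B]\le e^{2sa_i}.\tag{11}$$

Since the rows are conditionally independent, $m$ is $(1800\nu,\beta_\nu/4)$-light.

Let $\nu'\ge\nu$, let $V$ be fixed and $\nu'$-flat, and let $\Pi_{\nu'}$ select the rows with $m_i\le\Gamma\nu'$. Then w.h.p.

$$\|V^T\mathrm{Diag}(a)V\|\lesssim\nu,\qquad\|\Pi_{\nu'}HV\|^2\lesssim\frac{\nu+\log n}q\lesssim\frac{\nu^2}K.\tag{12}$$

The first bound follows from (8) and (3). For the second, condition on the pilot and apply (6), with $s=c_1q$, to the outer products of the rows of $\Pi_{\nu'}HV$. Lemma III.3 bounds the resulting sum of expectations by $Cq^{-1}V^T\mathrm{Diag}(a)V$.

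**Lemma III.5.** *Outside an event of probability $\mathcal O(n^{-10}\log^2n)$,*

$$\|M-\tilde X-F\|\lesssim\lambda/\sqrt K.$$

*Both $\tilde X$ and the final pilot of the third run are $\lambda$-admissible.*

*Proof:* **One run.** The initial pilot is $\nu_{\rm top}$-admissible because $\|\Delta_i\|^2\le25n$. Suppose the pilot entering scale $\nu$ is $\nu$-admissible. Apply (12) to the $\mathcal O(\log n)$ nonzero projectors $P_{\nu'}$ with $\nu'\ge\nu$. For large $K$, every column of $L$ satisfies

$$\|Le_i\|^2\le\sum_{\nu'\ge\nu}\|\Pi_{\nu'}(\Delta+H)P_{\nu'}\|^2\frac2{\nu'}\le36\nu.$$

Also $\Delta_i-L_i=\Delta_i(I-P_{\nu_i})-H_iP_{\nu_i}$, and the two terms are orthogonal. Hence

$$\|(\Delta-L-L^T)_i\|^2\le z_i:=300\nu_i+2\|H_iP_{\nu_i}\|^2.\tag{13}$$

Condition on the incoming pilot and write $\beta=\beta_\nu$. By Lemma III.3,

$$\mathbb E\exp\big(4\beta\|H_iP_{\nu_i}\|^2-2\beta\nu_i\big)\le C\sum_{\nu'\ge\nu}e^{-2\beta\nu'}\le1,$$

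because $\beta\nu=c_1\kappa/4$ is large. Since $\nu_i\le\nu+2m_i/\Gamma$, inequality (11) gives

$$\mathbb Ee^{602\beta\nu_i}\le e^{602\beta\nu+\beta a_i/4}.$$

By Cauchy–Schwarz, $\mathbb Ee^{\beta z_i}\le e^{\beta(301\nu+a_i/8)}$.

Multiply this bound over $i\in\mathcal I$ and average over the pilot. Since $301+900/8<450$, the vector $z$ is $(450\nu,\beta_\nu)$-light. The next pilot is therefore $\nu/2$-admissible, and the induction continues. The final pilot is also $\lambda$-admissible.

**Combining two runs.** Write the final scales of the first two runs as $\nu_i=2^{b_i}\lambda$ and $2^{b_i'}\lambda$. A row taken from the first run has error

$$\hat L_i-\Delta_iP_\lambda=H_iP_{\nu_i}-\Delta_i(P_\lambda-P_{\nu_i}).\tag{14}$$

The second term vanishes when $b_i=0$. If $b_i\ge1$, then $m_i\ge2^{b_i}\cdot1800\lambda$. Apply Lemma III.2 to $m$, taking $N_{i,b}$ to be the outer product of $\Delta_i(P_\lambda-P_{2^b\lambda})$ with itself. Lemma III.4 allows $\rho=100\lambda$ and $\vartheta=4\lambda^2$. The matrix of second terms thus has squared norm $\lesssim(\lambda^2+\lambda\log n)/\kappa\lesssim\lambda^2/K$.

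For the first term, condition on the second run and on the pilot entering the last batch of the first run. Define

$$N_{i,b}=\sum_{k=0}^bP_{2^k\lambda}\,\mathrm{Diag}(A_{i1}^2,\dots,A_{in}^2)\,P_{2^k\lambda}.$$

The vectors $y_i=\mathbb 1\{b_i\le b_i'\}P_{\nu_i}H_i^T$ are conditionally independent. Lemma III.3 gives

$$\mathbb E\big[e^{c_1q_\lambda\|y_i\|^2}y_iy_i^T\big]\preceq Cq_\lambda^{-1}N_{i,b_i'}.$$

We have $\|N_{i,b}\|\le36(b+1)$, and (12) gives $\|\sum_iN_{i,b}\|\lesssim(b+1)\lambda$. These matrices are independent of the second run. Applying Lemma III.2 to that run, and adding the terms with $b_i'=0$, gives $\|\sum_iN_{i,b_i'}\|\lesssim\lambda$ w.h.p. Then (6) yields $\|\sum_iy_iy_i^T\|\lesssim\lambda^2/K$ w.h.p.

Rows taken from the second run are handled in the same way. Therefore $\|\hat L-\Delta P_\lambda\|\lesssim\lambda/\sqrt K$, which proves the norm bound.

Finally, $\hat L=\hat LP_\lambda$ and $\|\hat L\|\le3\lambda$, so $\|\hat Le_i\|^2\le18\lambda$. As in (13), $\|(M-\tilde X)_i\|^2$ is at most the sum of the final $z_i$ of the two runs. By independence, that sum is $(900\lambda,\beta_\lambda)$-light. ∎

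### C. Analysis of Steps 2 and 3

Write $q=q_\lambda$ and $\tau=\delta\lambda$. In Step 2 we have $W=(M-\tilde X)+H$. Define column weights $w_j'$ in the same way as the row weights $w_i$.

**Lemma III.6.** *The weights are positive, and for all vectors $x,y$,*

$$|x^T(W-Y/\delta)y|^2\le\Big(\sum_iw_ix_i^2\Big)\Big(\sum_jw_j'y_j^2\Big).\tag{15}$$

*Each of $\zeta$ and $w'$ is $(901\delta\lambda,\ \delta\beta_\lambda/16)$-light.*

*Proof:* The optimality condition for (5) says that

$$\begin{pmatrix}0&W-Y/\delta\\(W-Y/\delta)^T&0\end{pmatrix}+\tau S^{-1}$$

is diagonal. Multiplying by $S$ and reading off the diagonal identifies this matrix as $\mathrm{Diag}(w,w')$. Since $S^{-1}\succ0$, positivity and (15) follow. With $a_i=\|(M-\tilde X)_i\|^2$, Young's inequality gives

$$\zeta_i\le\delta\lambda+\delta a_i/2+\langle H_i,Y_i\rangle.\tag{16}$$

**Changing one entry.** We claim that, for every input $W$ and every $|t|\le\tau/4$,

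$$\Phi(W+te_ie_j^T)\le\Phi(W)+2tY_{ij}(W)+4t^2/\tau.\tag{17}$$

Let $S$ be the maximizer for $W$, and write a competitor as $S^{1/2}(I+\Theta)S^{1/2}$. By optimality and concavity, its objective value at $W$ is at most

$$\Phi(W)-\tau\,[\mathrm{tr}\,\Theta-\log\det(I+\Theta)].$$

Changing the input adds $2tY_{ij}+\langle T,\Theta\rangle$, where $T=tS^{1/2}(e_ie_{n+j}^T+e_{n+j}e_i^T)S^{1/2}$. The unit diagonal of $S$ gives $\|T\|_F\le2|t|\le\tau/2$. The supremum of the terms involving $\Theta$, over all $I+\Theta\succ0$, equals

$$-\tau\log\det(I-T/\tau)-\mathrm{tr}\,T\le\|T\|_F^2/\tau.$$

This proves (17).

**Changing a set of rows.** Condition on $\tilde X$ and fix $\mathcal I\subseteq[n]$. Let $H_{\mathcal I}$ retain the rows of $H$ in $\mathcal I$, and condition also on $W_0=W-H_{\mathcal I}$. The function $\Phi$ is convex with subgradient $2Y$. Using this at $W$ and at $W_0$,

$$2\langle H_{\mathcal I},Y(W)\rangle\le\Phi(W_0+2H_{\mathcal I})-\Phi(W_0)-2\langle H_{\mathcal I},Y(W_0)\rangle.$$

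Add the entries of $2H_{\mathcal I}$ to $W_0$ one at a time. Inequality (17) applies because $|H_{ij}|\le6/q\le\tau/8$. We obtain

$$\sum_{i\in\mathcal I}\langle H_i,Y_i\rangle\le\sum_{i\in\mathcal I}\sum_j\big(\theta_{ij}H_{ij}+8H_{ij}^2/\tau\big),$$

where $|\theta_{ij}|\le3$ and $\theta_{ij}$ depends only on the entries added before $(i,j)$.

Each summand has absolute value at most $4|H_{ij}|\le24/q$. Put $\beta=\delta\beta_\lambda/16$, so that $\beta\le\delta q/64$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the conditional moment generating function of a summand at $\beta$ is at most

$$\exp\Big(\beta\Big(\frac8\tau+16\beta\Big)\frac{A_{ij}^2}q\Big)\le\exp(\beta\delta A_{ij}^2/2).$$

Here we used $\delta^2\kappa\ge32$. Iterating the conditional expectations and applying (16),

$$\mathbb E\Big[e^{\beta\sum_{\mathcal I}\zeta_i}\,\Big|\,\tilde X\Big]\le e^{\beta\delta\sum_{\mathcal I}(\lambda+a_i)}.$$

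Admissibility of $\tilde X$ now proves that $\zeta$ is light. The same argument on columns applies to $w'$, because $A$ and $M-\tilde X$ are symmetric. ∎

**The projector $P_*$ captures $F$.** Let $V=F/\lambda$, which is fixed and $\lambda$-flat. Apply (8) to $\zeta$, $m$ and $w'$. In each case $\alpha\beta\gtrsim\delta^2\kappa$, so the right side of (8) is $\lesssim1/(\delta^2K)\le\delta^2$. Hence w.h.p.

$$\|(I-\Pi)V\|\lesssim\delta,\qquad\|V^T\mathrm{Diag}(w')V\|\lesssim\delta\lambda.$$

The retained rows have $w_i\le\Gamma\delta\lambda$, so (15) gives $\|\Pi(W-Y/\delta)V\|\lesssim\delta\lambda$. Now decompose

$$\Pi(Y/\delta)V-FV=\Pi(Y/\delta-W)V+\Pi HV+\Pi(M-\tilde X-F)V-(I-\Pi)FV.$$

By the preceding bounds, (12) and Lemma III.5, each term on the right has norm $\lesssim\delta\lambda$. By definition, $\|(I-P_*)\Pi Y/\delta\|\le\delta\lambda$. Therefore

$$\|(I-P_*)F\|^2\le\lambda\|(I-P_*)FV\|\lesssim\delta\lambda^2.\tag{18}$$

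The bound on $\zeta_i$ also gives $\|\Pi Y/\delta\|_{2,\infty}^2\le2\Gamma\lambda$. Consequently,

$$\|P_*\|_{2,\infty}^2\le\chi:=2\Gamma/(\delta^2\lambda).$$

**The update.** Let $a'$ contain the squared row errors of the third run's final pilot. This vector is independent of $P_*$, so (8) gives $\|P_*\mathrm{Diag}(a')P_*\|\lesssim\lambda$ w.h.p.

Conditionally, $P_*(U'-M)P_*$ is a sum of independent centered matrices of norm at most $6\chi/q$. Its variance parameter is at most $(\chi/q)\|P_*\mathrm{Diag}(a')P_*\|$. Bernstein's inequality and (3) give, w.h.p.,

$$\|P_*(U'-M)P_*\|\lesssim\sqrt{\frac{\chi\lambda\log n}q}+\frac{\chi\log n}q\lesssim\delta\lambda.$$

Together with (18) and Lemma III.5, this yields

$$\|X^+-M\|\le\|P_*(U'-M)P_*\|+2\|(I-P_*)F\|+2\|M-\tilde X-F\|\le C\sqrt\delta\,\lambda.$$

Choose $\delta$ so that $C\sqrt\delta\le1/10$. By (10), $\|X^+-D\|\le\lambda/5$. Since $D\in\mathcal C$, taking a nearest point of $\mathcal C$ at most doubles this error. The new iterate therefore satisfies $\|X-D\|\le\lambda/2$.

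### D. Proof of Theorem I.1

The case $R=\|E\|=0$ is trivial. Otherwise, let $\omega_*$ be the smallest power of two that is at least $R^2+\|E\|\sqrt{20/\lambda_0}$.

**A fixed unit.** Take $\omega\ge\omega_*$ and $D=D^\star/\omega\in\mathcal C$. Clipping cannot increase an entry's distance from $D_{ij}\in[0,4]$, so $\|M-D\|_{2,\infty}^2\le\lambda_0/20$. It changes entry $(i,j)$ by at most

$$(|E_{ij}|/\omega-1)_+\le E_{ij}^2/(4\omega^2).$$

Bounding the norm of this symmetric change by its largest absolute row sum gives

$$\|M-D\|\le\sqrt{\lambda_0/20}+\lambda_0/80\le\lambda_0/10.$$

Thus (10) holds. Initially $\|X-D\|\le4n\le\nu_{\rm top}$. Induction over the rounds gives

$$\|D_\omega-D^\star\|\le\lambda_0\omega\tag{19}$$

with failure probability $\mathcal O(n^{-10}\log^3n)$. Take a union bound over the powers of two in $[\omega_*,2n^2\omega_*]$. Since $m_0\le4R^2+\|E\|\le n\omega_*$, this covers every grid point $\omega\ge\omega_*$ before $D_{\bar\omega}$ is redefined.

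**The selected unit.** W.h.p., at most $k=\lceil10p^{-1}\log n\rceil$ pairs have $|\hat D_{ij}|>m_0$. Indeed, otherwise the $k$ largest were all missed. At the unit $\omega_*$ we then have $\|M\|\le nm_0/\omega_*+5\sqrt{2k}$. By (10),

$$\|D^\star\|\le nm_0+\lambda_0\omega_*.\tag{20}$$

There are three cases.

- If $m_0=0$, then (20) bounds the error by $\lambda_0\omega_*$.
- If $\omega_*\le\bar\omega$, then $\omega_*$ is a grid point. By (19) and (20), every grid point $\omega\ge\omega_*$ has $\|D_\omega-D^\star\|\le2\lambda_0\omega$. Hence $\hat\omega\le\omega_*$, and telescoping gives $\|\bar D-D_{\omega_*}\|\le6\lambda_0\omega_*$.
- If $\omega_*>\bar\omega$, telescoping gives $\|\bar D\|\le6\lambda_0\omega_*$, and (20) gives $\|D^\star\|\le2\lambda_0\omega_*$.

In every case,

$$\|\bar D-D^\star\|\le8\lambda_0\omega_*\lesssim\psi R^2+\sqrt\psi\,\|E\|.$$

The total failure probability is $\mathcal O(n^{-10}\log^4n)$, which is at most $n^{-9}$ because $n>4K$. Finally, $G^\star$ has rank at most $d$, so truncation at most doubles the error $\frac12\|J(\bar D-D^\star)J\|$. ∎

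**Remark III.1 (A safeguard for dense sampling).** Suppose $p>1/\log n$ and the noise is sub-Gaussian. Put

$$D_0=p^{-1}\mathcal P_\Omega\hat D,\qquad r=\|D_0\|_{2,\infty},\qquad e_0=\|D_0-D^\star\|.$$

The estimates of [1, Sec. III] give $e_0\lesssim(R^2+\sigma)\sqrt{n/p}$ and $\|p^{-1}\mathcal P_\Omega E\|\lesssim\sigma\sqrt{n/p}$, with probability $1-\mathcal O(n^{-c})$.

All entries of $D^\star$ are at most $4R^2$, and the row of a farthest point has mean at least $R^2$. Chernoff's inequality therefore gives $\|p^{-1}\mathcal P_\Omega D^\star\|_{2,\infty}\asymp R^2\sqrt{n/p}$ w.h.p. Hence $r\lesssim(R^2+\sigma)\sqrt{n/p}$ and $e_0\le C_2r+C\sigma\sqrt{n/p}$ for a universal $C_2$.

Replace $\bar D$ by $D_0$ whenever $\|\bar D-D_0\|>2C_2r$. The resulting error is at most $e_0+2C_2r$. If a replacement occurs, the triangle inequality also gives $e_0\le\|\bar D-D^\star\|+2C\sigma\sqrt{n/p}$. The safeguarded estimator therefore has error

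$$\lesssim\min\big\{\psi R^2+\sigma\sqrt{n\psi},\ (R^2+\sigma)\sqrt{n/p}\big\}.$$

### E. Proof of Theorem I.2

All configurations consist of antipodal pairs, with any unused points at the origin. They are therefore centered. The unknown signs below are independent and uniform. We use $1-p\ge e^{-2p}$.

In the first two constructions we flip a set of signs that depends only on $\Omega$. The flip preserves both the prior and the law of the data. If it changes $G$ to $G'$, every estimator has Bayes risk at least $\frac12\mathbb E\|G-G'\|$.

**The term $R^2/p$.** On a line, take $k=2\lceil1/(8p)\rceil$ pairs $(s_iR,-s_iR)$. Among the first $k/2$ pairs, let $\mathcal I$ contain those with no observed distance to any other pair. Each belongs to $\mathcal I$ with probability at least $(1-p)^{4k}\ge e^{-10}$.

Flipping the signs in $\mathcal I$ changes no observed distance, and

$$\|G-G'\|=4R^2\sqrt{|\mathcal I|(k-|\mathcal I|)}\ge4R^2|\mathcal I|.$$

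The risk is thus $\gtrsim kR^2\gtrsim R^2/p$.

**The term $R^2\sqrt{\log n/p}$.** Let $d\ge\sqrt n$. We may assume $p\ge1/\log n$, since otherwise the previous term is larger. Put $k=\lfloor\sqrt{\log n/(32p)}\rfloor$.

On each of $\lfloor\sqrt n\rfloor$ orthogonal axes, place one group of $k$ pairs $(R,-R)$ and another of $k$ pairs $(sR,-sR)$, with one sign $s$ per axis. For large $n$, we have $k\ge1$ and at most $n$ points are used.

On a given axis, no distance between the two groups is observed with probability $(1-p)^{4k^2}\ge n^{-1/4}$. By independence, such an axis exists with probability at least $1/2$. Flipping the sign of the first such axis changes no observed distance and gives $\|G-G'\|=4kR^2$.

**The noise term.** Let $\sigma>0$, $k=\lfloor n/4\rfloor$, and $h=\min\{R,\sigma/(8R\sqrt{np})\}$. On a line, take $k$ anchor pairs $(R,-R)$ and $k$ pairs $(s_ih,-s_ih)$.

Flipping one sign changes at most $2n$ squared distances, each by at most $4Rh$. The Kullback–Leibler divergence is therefore at most $16npR^2h^2/\sigma^2\le1/4$. By Pinsker's inequality, any guess of a given sign is wrong with probability at least $1/4$.

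Let $v$ be the unit vector proportional to the anchor coordinates and zero elsewhere. Then $G^\star v$ equals $R\sqrt{2k}$ times the vector of all coordinates. Guess each $s_i$ from the sign of $\hat Gv$ at the first point of pair $i$. If $N$ guesses are wrong, then

$$\|\hat G-G^\star\|\ge Rh\sqrt{2kN}\ge RhN.$$

Since $\mathbb EN\ge k/4$, the risk is $\gtrsim nRh\gtrsim\min\{nR^2,\sigma\sqrt{n/p}\}$. Taking the largest applicable bound proves the theorem. ∎

## IV. Conclusion

Repeated spectral correction reduces the sampling error of EDMC from $R^2\sqrt{n/p}$ to the optimal order $R^2(1/p+\sqrt{\log n/p})$. For $p\le1/\log n$, the estimator is also optimal at every noise level and in every dimension. For denser sampling, the exact joint dependence on noise and dimension remains open. It would also be useful to attain these rates without sample splitting or semidefinite optimization.
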